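# Sharp Worst-Case Performance of Backward Sensor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential backward selection chooses $q$ of $p$ candidate sensors by repeatedly discarding the least useful one. Its known general guarantees compare the result with the full array and allow a loss of order $p/q$. In this paper, the result is compared with the best array of $q$ sensors, in a linear Gaussian model with $n$ unknowns and noise that is independent across sensors. For the mutual information criterion, the geometric mean of the principal error variances is proved to be within a factor $O((p/q)^{1/8})$ of its optimal value. This holds for any number of measurements per sensor, provided that $q$ is at least the effective dimension of the full array. The exponent $1/8$ is attained by scalar sensors whenever $n$ is divisible by four and $q\ge n$. For the sum of squared errors, no such improvement is possible: for all $p\ge q\ge n\ge2$, there are scalar sensors on which the algorithm loses a factor of order $(p-n+1)/(q-n+1)$, matching the known upper bound. Both examples persist at all sufficiently small noise levels, so low noise does not make backward selection optimal.**

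***Index Terms*—Approximation ratio, experimental design, maximum volume, mutual information, sensor configuration, sequential backward selection, subset selection.**

## I. Introduction

After discretization, many tomographic and interferometric systems are described by the linear model

$$\mathbf y_i=\mathbf A_i\mathbf x+\mathbf w_i,\qquad 1\le i\le p \tag{1}$$

where $\mathbf x\in\mathbb C^n$ is the unknown image, $\mathbf A_i\in\mathbb C^{d\times n}$ describes the $d$ measurements available at the $i$th candidate location, and $\mathbf w_i$ is noise. If only $q$ sensors can be deployed, the best configuration is

$$\mathcal S^*=\arg\min_{\mathcal U\subseteq\{1,\dots,p\},\ |\mathcal U|=q}\mathrm{Cost}(\mathcal U). \tag{2}$$

A standard substitute for exhaustive search starts from the full array and discards, one at a time, the sensor whose removal costs least. For $d=1$ this is sequential backward selection (SBS) [1], [2]. Sharif and Kamalabadi [3] introduced the version for general $d$, called clustered SBS (CSBS). They asked what performance can be guaranteed for it. They also raised the possibility that it is optimal at low noise, by analogy with a theorem of Couvreur and Bresler on backward regression [4] (see also [5]).

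The existing general guarantees rest on averaging: the least useful sensor is worth no more than an average one. For $d=1$ and $q\ge n$, Reeves and Zhe [2] showed that the sum of squared errors (SSE) left by SBS is at most $(p-n+1)/(q-n+1)$ times that of the full array. Related bounds appear in [3] and [6]–[8]. For the determinant of the error covariance, averaging gives a factor of order $p/q$ per dimension. A comparison with the full array cannot do better, because even $\mathcal S^*$ may lose this much. Such bounds therefore leave open how much of the loss is due to the algorithm.

Comparisons with $\mathcal S^*$ are known for backward elimination in terms of the steepness of the cost [9], but that parameter is unbounded over the models (1). Forward selection is analyzed in [10]–[12]. Methods that solve and round a convex relaxation [13]–[15] have guarantees independent of $p/q$. We do not improve on those methods. Our subject is backward selection itself, and we determine its worst case for its two principal criteria.

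1) *Mutual information*: The loss per dimension is $O((p/q)^{1/8})$ when $q$ is at least the effective dimension, or under an incoherence condition (Theorem 1). The exponent is sharp (Theorem 2). If $n$ is divisible by four and both $q/n$ and $p/q$ are large, the worst loss lies between $0.72(p/q)^{1/8}$ and $1.1(p/q)^{1/8}$.

2) *Sum of squared errors*: For $d=1$ and $q\ge n\ge2$, the bound of [2] is the true approximation ratio up to an absolute constant, even as the noise vanishes (Theorem 3). This refutes the direct reading of the low-noise conjecture in [3].

The new ingredient is that a discarded sensor is compared with the sensors discarded shortly after it, and not only with the average one. This gives a second-order inequality that limits how fast the error ellipsoid can change its shape.

Section II sets up the statistical model, and Section III defines the criteria. Section IV proves the upper bound. Section V constructs the worst-case arrays, and Section VI concludes the paper.

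## II. Statistical Formulation

Let $\mathbf x,\mathbf w_1,\dots,\mathbf w_p$ be independent Gaussian vectors with positive definite covariances $\mathbf\Sigma_{\mathbf x}$ and $\mathbf\Sigma_{\mathbf w_i}$. Put $\mathbf P=\mathbf\Sigma_{\mathbf x}^{-1}$ and $\mathbf H_i=\mathbf A_i^H\mathbf\Sigma_{\mathbf w_i}^{-1}\mathbf A_i$. The maximum *a posteriori* estimate from the sensors in $\mathcal U$ has error covariance

$$\mathbf\Sigma_{\mathbf e}(\mathcal U)=\mathbf M_{\mathcal U}^{-1},\qquad \mathbf M_{\mathcal U}=\mathbf P+\sum_{i\in\mathcal U}\mathbf H_i. \tag{3}$$

We also allow $\mathbf P=\mathbf 0$, which is least squares, provided that the matrix of the full array is nonsingular. A singular configuration has infinite cost.

The *effective dimension* of an information matrix $\mathbf M\succeq\mathbf P$ is $n-\mathrm{tr}\{\mathbf M^{-1}\mathbf P\}$. It is nondecreasing in $\mathbf M$. Its value for the full array is denoted by $\nu$. Thus $\nu\le n$, and every nonsingular configuration satisfies

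$$\sum_{i\in\mathcal U}\mathrm{tr}\{\mathbf M_{\mathcal U}^{-1}\mathbf H_i\}\le\nu. \tag{4}$$

The $i$th summand is the *leverage* of sensor $i$. We exclude the trivial case $\nu=0$.

Throughout, $C$, $c>0$, and the constants in $O(\cdot)$ are absolute and may change between occurrences. The positive part of a Hermitian matrix is written $(\cdot)_+$.

## III. Optimality Criteria

Starting from $\Gamma=\{1,\dots,p\}$, CSBS repeats

$$\Gamma\leftarrow\Gamma\setminus\{k^*\},\qquad k^*\in\arg\min_{k\in\Gamma}\mathrm{Cost}(\Gamma\setminus\{k\}) \tag{5}$$

until $|\Gamma|=q$. From now on $\Gamma$ denotes the output. All results hold for every way of breaking ties. Two of the criteria in [3] are considered.

1) *Mutual Information*: Maximizing the information about $\mathbf x$ amounts to taking $\mathrm{Cost}(\mathcal U)=\det\mathbf\Sigma_{\mathbf e}(\mathcal U)$. The loss of CSBS is

$$\Delta=\ln\det\mathbf M_{\mathcal S^*}-\ln\det\mathbf M_\Gamma .$$

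The information lost is $\Delta$ nats for circular complex data and $\Delta/2$ nats for real data. The geometric mean of the eigenvalues of $\mathbf\Sigma_{\mathbf e}$ exceeds its optimal value by the factor $e^{\Delta/n}$, which we call the *loss per dimension*.

2) *Sum of Squared Errors*: Here $\mathrm{Cost}(\mathcal U)=\mathrm{tr}\,\mathbf\Sigma_{\mathbf e}(\mathcal U)$, and the loss is $\rho=\mathrm{Cost}(\Gamma)/\mathrm{Cost}(\mathcal S^*)$.

## IV. CSBS With the Mutual Information Criterion

In Section IV-A, the greedy rule is turned into a differential inequality. Section IV-B smooths the elimination path, and Section IV-C derives the upper bound.

### A. The Elimination Path

Number the sensors so that sensor $k$ is discarded when $k$ sensors remain. Then $\Gamma=\{1,\dots,q\}$. Write $\mathbf M_k=\mathbf M_{\{1,\dots,k\}}$. We assume one of two conditions, each of which defines a number $\mu\le q$.

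(H.1) $q\ge\nu$. In this case, $\mu=\nu$.

(H.2) For some $0<\mu\le q$, we have $\mathbf H_i\preceq\frac{\mu}{2k}\mathbf M_k$ whenever $i\le k$ and $q<k\le p$.

Condition (H.1) always holds if $q\ge n$. Condition (H.2) says that no sensor dominates any direction during the run. It allows $q$ to be much smaller than $\nu$.

Some condition is necessary. Take $n=2$, $p=3$, $q=1$, and the information matrices $\mathbf I$, $\mathrm{diag}(4,0)$, and $\mathrm{diag}(0,4)$. For small $\mathbf P$, CSBS discards $\mathbf I$ first, so $\Delta\to\infty$ as $\mathbf P\to\mathbf 0$.

*Lemma 1 (One Step):* Assume (H.1) or (H.2), and let $q<k\le p$. Then $\mathbf M_{k-1}\succ\mathbf 0$ and

$$\mathrm{tr}\{\mathbf M_k^{-1}\mathbf H_i\}\ge\left(1-\frac\mu k\right)\mathrm{tr}\{\mathbf M_{k-1}^{-1}\mathbf H_k\},\qquad i\le k. \tag{6}$$

Moreover, $\ln(\det\mathbf M_k/\det\mathbf M_{k-1})$ is at most $\ln\frac{k}{k-\nu}$ under (H.1), and at most $2\nu/k$ under (H.2).

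*Proof:* See Appendix A. ■

Let $\mathbf M(s)$ interpolate $\mathbf M_0=\mathbf P,\mathbf M_1,\dots,\mathbf M_p$ linearly, with $\mathbf M(s)=\mathbf M_p$ for $s>p$. For $s\ge q$, put $f(s)=\ln\det\mathbf M(s)$. Statements about derivatives are meant almost everywhere. Since $\mathbf M(s)$ is nondecreasing, (6) gives

$$\mathrm{tr}\{\mathbf M(s)^{-1}\mathbf M'(u)\}\ge\left(1-\frac\mu s\right)f'(s),\qquad 0<u<s,\quad s>q. \tag{7}$$

Let $\theta=\min_{i\le q}\mathrm{tr}\{\mathbf M_q^{-1}\mathbf H_i\}$. Then

$$\theta\le\frac\nu q,\qquad f'(s)\le\frac{\nu}{s-\mu},\qquad f'(s)\le\frac{\theta}{1-\mu/s}. \tag{8}$$

The first bound follows from (4). The second follows by integrating (7) over $u$. The third follows by applying (7) to the sensor that attains $\theta$.

### B. Smoothing the Path

As motivation, suppose that $\mathbf M$ were smooth and $\mu$ were zero. Then (7) would be an equality at $u=s$, which forces $\mathrm{tr}\{\mathbf M^{-1}\mathbf M''\}\le0$. With $\mathbf X=\mathbf M^{-1/2}\mathbf M'\mathbf M^{-1/2}$ and $\gamma=-f''/f'$, this reads $\mathrm{tr}\,\mathbf X^2\le\gamma\,\mathrm{tr}\,\mathbf X$. The next lemma extracts the constant $1/8$ from such an inequality.

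*Lemma 2 (Trace Inequality):* Let $\mathbf X\succeq\mathbf 0$ and $\gamma>0$ satisfy $\mathrm{tr}\,\mathbf X^2\le\gamma\,\mathrm{tr}\,\mathbf X$. For every $\mathbf 0\preceq\mathbf W\preceq\mathbf I$,

$$\mathrm{tr}(\mathbf X-\gamma\mathbf I)_+\le\min\left\{\frac{\mathrm{tr}\,\mathbf X}{4},\ \frac\gamma8\,\mathrm{tr}\,\mathbf W+\frac12\mathrm{tr}\{\mathbf X(\mathbf I-\mathbf W)\}\right\}.$$

*Proof:* Let $x_j$ be the eigenvalues of $\mathbf X$. Let $w_j\in[0,1]$ be the diagonal entries of $\mathbf W$ in the corresponding eigenbasis. Summing $(x_j-\gamma)_+\le x_j^2/(4\gamma)$ gives the first bound. For the second, sum

$$(x_j-\gamma)_+\le\left(x_j-\frac{\gamma w_j}2-\frac\gamma2\right)_+\le\frac{(x_j-\gamma w_j/2)^2}{2\gamma}$$

and use the hypothesis together with $w_j^2\le w_j$. ■

The actual path is not smooth, and for $d=1$ its derivative has rank at most one. We therefore pass it through a first-order filter. Suppose that $\xi=(\mu/q)^{1/4}\le1/10$, and define

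$$s_0=(1+\xi^3)q,\qquad \ell(s)=\xi^3q\sqrt{s/s_0},\qquad \varepsilon(s)=\frac{1-\ell'(s)}{\ell(s)}.$$

For $s\ge s_0$, let $\mathbf N$ solve

$$\mathbf N'=\varepsilon(\mathbf M-\mathbf N),\qquad \mathbf N(s_0)=\mathbf M_q. \tag{9}$$

Then $\mathbf M_q\preceq\mathbf N\preceq\mathbf M$, and $\ell$ is the lag of the filter. Put

$$\mathbf Z=\mathbf N^{-1/2}(\mathbf M-\mathbf N)\mathbf N^{-1/2},\qquad \mathbf X=\varepsilon\ln(\mathbf I+\mathbf Z)$$

so that $\mathbf 0\preceq\mathbf X\preceq\varepsilon\mathbf Z$.

*Lemma 3 (Smoothed Path):* Assume (H.1) or (H.2), $\xi\le1/10$, $q<p$, and $\mathbf H_{q+1}\ne\mathbf 0$. There is a positive, locally Lipschitz function $\tau$ on $[s_0,\infty)$, with $\gamma=-\tau'/\tau>0$, such that:

1) $f'\le\tau$, $\ \mathrm{tr}\,\mathbf X\le\tau$, $\ s\tau(s)\le3\nu$, and $\tau(s_0)\le(1+O(\xi))\theta$;

2) $\mathrm{tr}\,\mathbf X^2\le\gamma\,\mathrm{tr}\,\mathbf X$;

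3) $\int_{s_0}^\infty\mathrm{tr}\{\varepsilon\mathbf Z-\mathbf X\}\,ds\le6\xi^3\nu$;

4) $\mathbf N((1+\xi^2)s)\succeq(1-2\xi)\mathbf M(s)$ for $s\ge s_0$.

*Proof:* See Appendix B. ■

### C. Upper Bound on the Loss

*Theorem 1 (Eighth-Root Law):* Assume (H.1) or (H.2), and let $\nu_q$ be the effective dimension of $\mathbf M_q$. For every $d$, CSBS with the mutual information criterion satisfies

$$\Delta\le\min\left\{\frac n8\ln\frac{2p}q,\ \ \frac\nu8\ln\frac{2p}q+\frac{\nu-\nu_q}2\right\}+C\nu\left(\frac\mu q\right)^{1/4}. \tag{10}$$

In particular, $e^{\Delta/n}\le C(p/q)^{1/8}$. Once $q/\mu$ exceeds an absolute constant, $e^{\Delta/n}\le1.1(p/q)^{1/8}$.

*Proof:* We construct a matrix $\mathbf B_*\succeq\mathbf M_q$ of small determinant, relative to which every discarded sensor has leverage at most about $\theta$. Assume first that $\xi\le1/10$. If $q=p$, then $\Delta=0$. If $\mathbf H_{q+1}=\mathbf 0$, then (6) shows that every discarded sensor is zero, and again $\Delta=0$. Otherwise Lemma 3 applies.

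*Step 1: A slowly varying threshold.* Put $K=1/\xi\ge10$ and

$$\bar\tau(s)=s^{-K}\max_{s_0\le u\le s}u^K\tau(u),\qquad \bar\gamma=-\bar\tau'/\bar\tau.$$

Then $\tau\le\bar\tau\le3\nu/s$ and $\bar\tau(s_0)=\tau(s_0)$. Almost everywhere, either $\bar\tau=\tau$ and $\bar\gamma=\gamma$, or $\bar\tau>\tau$ and $\bar\gamma=K/s$.

*Step 2: An increasing envelope.* Let $\mathbf T=\bar\tau\mathbf N/\tau(s_0)$. By (9), $\mathbf T'=\mathbf T^{1/2}(\varepsilon\mathbf Z-\bar\gamma\mathbf I)\mathbf T^{1/2}$. Define $\mathbf B$ by

$$\mathbf B'=\mathbf T^{1/2}(\varepsilon\mathbf Z-\bar\gamma\mathbf I)_+\mathbf T^{1/2},\qquad \mathbf B(s_0)=\mathbf M_q.$$

Then $\mathbf B$ is nondecreasing and $\mathbf B\succeq\mathbf T$. Since $\mathbf X$ and $\mathbf Z$ commute,

$$(\ln\det\mathbf B)'\le\mathrm{tr}\{\mathbf T^{-1}\mathbf B'\}\le\mathrm{tr}(\mathbf X-\bar\gamma\mathbf I)_++\mathrm{tr}\{\varepsilon\mathbf Z-\mathbf X\}. \tag{11}$$

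Set $s_*=(1+\xi^2)\max\{p,s_0\}$ and $\mathbf B_*=\mathbf B(s_*)$.

*Step 3: The determinant of the envelope.* The two bounds in (10) come from the two choices

$$(\omega,\mathbf W)=(n,\mathbf I)\qquad\text{and}\qquad(\omega,\mathbf W)=(\nu,\ \mathbf I-\mathbf N^{-1/2}\mathbf P\mathbf N^{-1/2}).$$

In both cases $\mathbf 0\preceq\mathbf W\preceq\mathbf I$, $\mathrm{tr}\,\mathbf W\le\omega$, $\nu\le\omega$, and

$$(\mathrm{tr}\,\mathbf W)'=\varepsilon\,\mathrm{tr}\{\mathbf Z(\mathbf I-\mathbf W)\}\ge\mathrm{tr}\{\mathbf X(\mathbf I-\mathbf W)\}\ge0.$$

With $E(s)=s(\bar\tau-\tau)/(4K)$, we claim that

$$\mathrm{tr}(\mathbf X-\bar\gamma\mathbf I)_+\le\min\left\{\frac{\bar\tau}4,\frac{\omega\bar\gamma}8\right\}+\frac12(\mathrm{tr}\,\mathbf W)'+E'. \tag{12}$$

Where $\bar\tau=\tau$, we have $E'=0$, and (12) follows from Lemmas 2 and 3. Where $\bar\tau>\tau$, Lemma 3 gives $\mathrm{tr}\,\mathbf X^2\le\gamma\tau=-\tau'$, so

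$$\mathrm{tr}(\mathbf X-\bar\gamma\mathbf I)_+\le\frac{s\,\mathrm{tr}\,\mathbf X^2}{4K}\le\frac{-s\tau'}{4K}=E'+\frac{(K-1)\bar\tau+\tau}{4K}\le E'+\frac{\bar\tau}4.$$

At these points $\bar\tau/4\le3\nu/(4s)\le\omega\bar\gamma/8$, which proves (12).

Now let $V(s)=\ln\max\{1,2s\bar\tau(s)/\omega\}$. Where $V=0$, we have $\bar\tau/4\le\omega/(8s)$ and $V'=0$. Where $V>0$, we have $\bar\gamma=1/s-V'$. Hence

$$\min\left\{\frac{\bar\tau}4,\frac{\omega\bar\gamma}8\right\}\le\frac\omega8\left(\frac1s-V'\right). \tag{13}$$

By Lemma 3 and (8), $V(s_0)\le\ln2+O(\xi\nu/\omega)$. Also, $V(s_*)\ge0$, $E(s_0)=0$, and $E(s_*)\le3\xi\nu/4$.

We integrate (11) and (12) over $[s_0,s_*]$. On $[s_0,\max\{p,s_0\}]$ we use (13), together with $V\ge0$. On the remaining interval we bound the minimum by $3\nu/(4s)$, which contributes $O(\xi^2\nu)$. With item 3) of Lemma 3, this gives

$$\ln\frac{\det\mathbf B_*}{\det\mathbf M_q}\le\frac\omega8\ln\frac{2p}q+\frac{\mathrm{tr}\,\mathbf W(s_*)-\mathrm{tr}\,\mathbf W(s_0)}2+O(\xi\nu). \tag{14}$$

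The middle term is zero for the first choice of $\mathbf W$. It is at most $(\nu-\nu_q)/2$ for the second.

*Step 4: The discarded sensors.* Let $k>q$. For almost every $s\in(k-1,k)$, the preceding bounds hold and $f'(s)=\mathrm{tr}\{\mathbf M(s)^{-1}\mathbf H_k\}$. Fix such an $s$, and put $t=\max\{s,s_0\}$. The definition of $\bar\tau$ gives $\bar\tau((1+\xi^2)t)\ge e^{-\xi}\tau(t)$. By item 4) of Lemma 3,

$$\mathbf B_*\succeq\mathbf T((1+\xi^2)t)\succeq e^{-\xi}(1-2\xi)\frac{\tau(t)}{\tau(s_0)}\mathbf M(s).$$

If $s\ge s_0$, apply item 1) of Lemma 3. If $s<s_0$, apply the last bound in (8). In either case,

$$\mathrm{tr}\{\mathbf B_*^{-1}\mathbf H_k\}\le(1+O(\xi))\theta. \tag{15}$$

*Step 5: Comparison with the optimum.* This step is the usual duality argument for D-optimal design, which goes back to [16]. The sets $\mathcal S^*\setminus\Gamma$ and $\Gamma\setminus\mathcal S^*$ have equal size, and every sensor in $\Gamma$ has leverage at least $\theta$. Since $\mathbf B_*\succeq\mathbf M_q$, (15) gives

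$$\mathrm{tr}\{\mathbf B_*^{-1}\mathbf M_{\mathcal S^*}\}\le\mathrm{tr}\{\mathbf M_q^{-1}\mathbf P\}+\sum_{i\le q}\mathrm{tr}\{\mathbf M_q^{-1}\mathbf H_i\}+O(\xi q\theta)\le n+O(\xi\nu).$$

Applying $\ln z\le z-1$ to the eigenvalues yields $\ln\det\mathbf M_{\mathcal S^*}\le\ln\det\mathbf B_*+O(\xi\nu)$. Together with (14), this proves (10) for $\xi\le1/10$.

*Step 6: Small arrays.* Suppose that $\mu\le q<10^4\mu$, and put $q_1=\min\{p,\lceil10^4\mu\rceil\}\le2\cdot10^4\mu$. The loss at size $q_1$ is at most $\frac\nu8\ln\frac{2p}q+O(\nu)$, either trivially or by the case just proved. The optimal determinant at size $q$ is no larger than at size $q_1$. By Lemma 1, the remaining eliminations lower the log-determinant by at most

$$\int_\nu^{2\cdot10^4\nu}\ln\frac s{s-\nu}\,ds\quad\text{under (H.1)},\qquad 2\nu\ln(2\cdot10^4)\quad\text{under (H.2)}.$$

Both quantities are $O(\nu)$. Since $\xi>1/10$, they are absorbed by the last term of (10). ■

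The case $d=1$, $\mathbf P=\mathbf 0$, $q=n$ is the maximum volume problem. Theorem 1 shows that repeatedly deleting the row of least leverage from a $p\times n$ matrix of rank $n$ leaves a square submatrix whose volume is within a factor $C^n(p/n)^{n/16}$ of the largest. Averaging gives $\binom pn^{1/2}$, which is at least $(p/n)^{n/2}$.

## V. Worst-Case Examples

All sensors in this section are real and scalar, and the noise is white with variance $\sigma^2$. Appending zero rows gives examples for every $d$.

### A. Reduction to Least Squares

Fix a spanning array, a prior covariance, and $q\ge n$. Then

$$\sigma^{-2}\mathbf\Sigma_{\mathbf e}(\mathcal U)=\Big(\sigma^2\mathbf\Sigma_{\mathbf x}^{-1}+\sum_{i\in\mathcal U}\mathbf A_i^T\mathbf A_i\Big)^{-1}.$$

The factor $\sigma^{-2}$ affects neither (5) nor the losses. As $\sigma\to0$, each rescaled cost converges in $(0,\infty]$ to its value for $\mathbf P=\mathbf 0$. A spanning array of more than $n$ sensors always admits a removal of finite limiting cost.

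There are finitely many subsets. Hence, for small $\sigma$, every run of SBS is also a run for $\mathbf P=\mathbf 0$ with some choice of ties, and its loss converges to the loss of that run. It therefore suffices to treat $\mathbf P=\mathbf 0$, unit noise, and arbitrary ties.

### B. Mutual Information

In $\mathbb R^4$, let $\mathbf u=\frac12(1,1,1,1)^T$ and $\mathbf v_j=\mathbf e_j-\mathbf u/2$, where $\mathbf e_j$ is the $j$th coordinate vector. The $\mathbf v_j$ are orthogonal to $\mathbf u$, sum to zero, and satisfy $\mathbf v_i^T\mathbf v_j=\delta_{ij}-1/4$. Put

$$a(r)=r^{3/2}+r,\qquad b(r)=r^{1/2},$$

$$\alpha_r=\tfrac12\sqrt{a(r)-a(r-1)},\qquad \beta_r=\sqrt{b(r)-b(r-1)}.$$

For $r\ge1$, *group* $r$ consists of the four sensors $\mathbf z_{r,j}=\alpha_r\mathbf u+\beta_r\mathbf v_j$. The first $r$ groups have information matrix

$$\mathbf D_r=a(r)\mathbf u\mathbf u^T+b(r)(\mathbf I-\mathbf u\mathbf u^T).$$

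Its eigenvalues grow with exponents $(3/2,1/2,1/2,1/2)$, which is an equality case of Lemma 2 with $\gamma=1$ and $\mathbf W=\mathbf I$. The lower-order term in $a(r)$ makes the greedy choices strict.

*Lemma 4 (Order of Elimination):* There is an absolute integer $r_0\ge1$ with the following property. Suppose that $r>r_0$ and that the array consists of groups $1,\dots,r-1$ and a nonempty part of group $r$. Then the sensors of group $r$ have strictly smaller leverage than all the others.

*Proof:* See Appendix C. ■

*Theorem 2 (Sharpness of the Exponent):* Let $p\ge q\ge n$, with $n$ divisible by four. There are $p$ scalar sensors such that, for every prior covariance and all sufficiently small $\sigma$, SBS with the mutual information criterion has

$$e^{\Delta/n}\ge c\,(p/q)^{1/8}.$$

If $q/n$ and $p/q$ exceed an absolute constant, one may take $c=0.72$.

*Proof:* Let $m=\lfloor p/n\rfloor$. Place groups $1,\dots,m$ in each of $n/4$ orthogonal copies of $\mathbb R^4$, and fill the array with zero sensors. Removing a scalar sensor multiplies $\det\mathbf M$ by one minus its leverage. Thus SBS always removes a sensor of least leverage, beginning with the zero sensors.

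For $r>r_0$, let $h_r$ be the leverage of the last remaining sensor of group $r$ in the situation of Lemma 4. By symmetry, it does not matter which sensor this is. Leverages can only increase under removals. Hence a copy whose highest group is $r$ contains a sensor of leverage at most $h_r$. By Lemma 4, all leverages exceed $h_r$ in a copy that has lost group $r$. By downward induction, every copy loses group $r$ before any copy loses a sensor of a lower group.

It follows that the output lies within the first $r_2=\max\{r_0,\lceil q/n\rceil\}$ groups, apart from zero sensors. Its determinant in each copy is at most $a(r_2)b(r_2)^3\le2r_2^3$.

For a competing array, put $r_1=\lfloor q/n\rfloor$. In each copy, take the sensors with $j=1,2,3$ from the first $r_1$ groups and those with $j=4$ from the last $r_1$ groups. Multilinearity gives

$$\det[\mathbf z_{t_1,1},\dots,\mathbf z_{t_4,4}]=\frac12\sum_{j=1}^4\alpha_{t_j}\prod_{i\ne j}\beta_{t_i}\ge\frac12\beta_{t_1}\beta_{t_2}\beta_{t_3}\alpha_{t_4}.$$

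By the Cauchy–Binet formula and the convexity of $a$, the determinant of the competing information matrix in each copy is at least

$$\frac{b(r_1)^3\,[a(m)-a(m-r_1)]}{16}\ge\frac{r_1^{5/2}\sqrt m}{16}.$$

Since $r_2=O(r_1)$, each copy contributes a ratio of at least $c\sqrt{p/q}$. There are $n/4$ copies, which proves the first claim.

For the second claim, use instead the first $\lfloor3r_1/5\rfloor$ and the last $\lfloor2r_1/5\rfloor$ groups. As $r_1\to\infty$ and $m/r_1\to\infty$, the ratio per copy is at least $(1-o(1))(3/5)^{5/2}\sqrt{p/q}$. Finally, $(3/5)^{5/8}>0.72$. ■

### C. Sum of Squared Errors

The SSE gives little weight to a direction that is already well measured. SBS can therefore discard a whole hierarchy of strong sensors for that direction, each one made redundant by the next.

Let $m$ be a large integer and $k_0=\lceil m^{2/3}\rceil$. For $k_0\le k\le m$, define *pair* $k$ to be the two planar sensors $(\alpha_k,\pm\beta_k)$, where now

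$$\alpha_k^2=500\,(m/k)^3,\qquad \beta_k^2=1+k/m. \tag{16}$$

The array consists of one copy of each pair $k<m$, $m$ copies of pair $m$, and the sensor $(0,\sqrt m)$. It has at most $4m$ sensors.

*Lemma 5 (Order of Elimination):* If $m$ exceeds an absolute constant, SBS with the SSE criterion and $\mathbf P=\mathbf 0$ begins by removing pairs $k_0,\dots,m-1$, in this order.

*Proof:* See Appendix D. ■

*Theorem 3 (Linear Law):* Let $p\ge q\ge n\ge2$. There are $p$ scalar sensors such that, for every prior covariance and all sufficiently small $\sigma$, SBS with the SSE criterion has

$$\rho\ge c\,\frac{p-n+1}{q-n+1}. \tag{17}$$

*Proof:* Put $p'=p-n+2$, $q'=q-n+2$, and $m=\lfloor p'/4\rfloor$. If $m$ is too small for Lemma 5, or if $q'>2m+1$, then $p'/q'$ is bounded and (17) follows from $\rho\ge1$.

Otherwise, place the array (16) in the first two coordinates and pad it to $p'$ sensors with zeros. Give each other coordinate one sensor of its own, with gain so large that these coordinates contribute at most $1/m$ to the SSE. These sensors are never removed, because removing one has infinite cost. The zero sensors are removed first.

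By Lemma 5, the squared first component of every retained sensor is at most $500$. The SSE of the output is therefore at least $(\mathbf M_\Gamma^{-1})_{11}\ge1/(500q')$. On the other hand, the two sensors $(0,\sqrt m)$ and $(\alpha_{k_0},\beta_{k_0})$ have planar SSE

$$\frac1m+\frac{\beta_{k_0}^2+m}{m\,\alpha_{k_0}^2}\le\frac2m.$$

Hence the optimal SSE is at most $3/m$. This gives $\rho\ge m/(1500q')$, which implies (17). ■

The optimal SSE is at least that of the full array, so the bound of [2] gives $\rho\le(p-n+1)/(q-n+1)$ for $d=1$. Theorem 3 therefore determines the approximation ratio of SBS up to an absolute constant.

## VI. Summary and Conclusion

We have compared backward sensor selection with the best array of the same size. With the mutual information criterion and $q\ge\nu$, its loss per dimension is $O((p/q)^{1/8})$, and this exponent is sharp. With the SSE criterion, scalar sensors, and $q\ge n\ge2$, its worst loss is of order $(p-n+1)/(q-n+1)$. Neither loss disappears at low noise.

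The absolute constants have not been optimized, and the worst-case arrays are synthetic. The upper bound does not cover a few sensors observing many effective unknowns unless (H.2) holds. The example in Section IV-A shows that no bound in terms of $p$, $q$, and $n$ alone can cover that regime in general.

## Appendix A: Proof of Lemma 1

*Proof:* We use downward induction on $k$, so that $\mathbf M_k\succ\mathbf 0$. For $i\le k$, put $\mathbf Y_i=\mathbf M_k^{-1/2}\mathbf H_i\mathbf M_k^{-1/2}$. Then $\mathbf 0\preceq\mathbf Y_i\preceq\mathbf I$, and (5) says that $\det(\mathbf I-\mathbf Y_k)\ge\det(\mathbf I-\mathbf Y_i)$.

Assume (H.1), and put $h=1-\det(\mathbf I-\mathbf Y_k)$. Since $\det(\mathbf I-\mathbf Y_i)\ge1-\mathrm{tr}\,\mathbf Y_i$, we have $\mathrm{tr}\,\mathbf Y_i\ge h$ for every $i\le k$. By (4), $h\le\nu/k<1$. This gives the nonsingularity and the determinant bound. Furthermore,

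$$\mathrm{tr}\{\mathbf M_{k-1}^{-1}\mathbf H_k\}\le\det(\mathbf I+\mathbf M_{k-1}^{-1}\mathbf H_k)-1=\frac h{1-h}\le\frac{\mathrm{tr}\,\mathbf Y_i}{1-\nu/k}.$$

Assume (H.2), and put $\delta=\mu/(2k)<1/2$. Then $\mathbf Y_i\preceq\delta\mathbf I$, so $\mathbf M_{k-1}\succ\mathbf 0$ and

$$\mathrm{tr}\,\mathbf Y_k\le-\ln\det(\mathbf I-\mathbf Y_k)\le-\ln\det(\mathbf I-\mathbf Y_i)\le\frac{\mathrm{tr}\,\mathbf Y_i}{1-\delta}.$$

Averaging over $i$ gives the determinant bound. Finally,

$$\mathrm{tr}\{\mathbf M_{k-1}^{-1}\mathbf H_k\}\le\frac{\mathrm{tr}\,\mathbf Y_k}{1-\delta}\le\frac{\mathrm{tr}\,\mathbf Y_i}{(1-\delta)^2}\le\frac{\mathrm{tr}\,\mathbf Y_i}{1-\mu/k}.\qquad ■$$

## Appendix B: Proof of Lemma 3

*Proof:* Note that $\ell'=\ell/(2s)$ and $\ell\le\xi^3s$. Solving (9) gives

$$\mathbf M(s)-\mathbf N(s)=\int_q^s\pi(u,s)\mathbf M'(u)\,du,\qquad \pi(u,s)=\exp\Big(-\int_{\max\{u,s_0\}}^s\varepsilon\Big). \tag{18}$$

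Moreover, $\int_q^s\pi(u,s)\,du=\ell(s)$. Indeed, both sides solve $y'=1-\varepsilon y$ with $y(s_0)=s_0-q$. Define

$$g=\mathrm{tr}\ln(\mathbf I+\mathbf Z),\qquad g_1=\mathrm{tr}\{\mathbf Z(\mathbf I+\mathbf Z)^{-1}\},\qquad g_2=\mathrm{tr}\{\mathbf Z^2(\mathbf I+\mathbf Z)^{-1}\}.$$

These are positive because $\mathbf H_{q+1}\ne\mathbf 0$. We have $g=f-\ln\det\mathbf N$, $g_1=\mathrm{tr}\{\mathbf M^{-1}(\mathbf M-\mathbf N)\}$, and $g_1\le g\le g_1+g_2=\mathrm{tr}\,\mathbf Z$.

Put $\eta(s)=\mu/((s-\mu)\ell(s))$. Integrating (7) against $\pi$ gives

$$f'\le\frac{g_1}{(1-\mu/s)\ell}=\left(\frac1\ell+\eta\right)g_1. \tag{19}$$

Since $g'=f'-\varepsilon(g_1+g_2)$ and $1/\ell-\varepsilon=\ell'/\ell$, it follows that

$$g'\le\left(\frac{\ell'}\ell+\eta\right)g-\varepsilon g_2. \tag{20}$$

Direct calculation gives $\eta\le1/(2s)$ and $\int_{s_0}^\infty\eta\le2\xi/(1-\xi^4)$. Define

$$\tau(s)=\frac{g(s)}{(1-\xi^4)\,\ell(s)}\exp\Big(\int_s^\infty\eta\Big).$$

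The ratio of $\tau$ to $g/\ell$ is $1+O(\xi)$ and lies in $[1,3/2]$. By (20), $\gamma\ge\varepsilon g_2/g>0$.

*Item 1):* The bound $f'\le\tau$ follows from (19), and $\mathrm{tr}\,\mathbf X=\varepsilon g\le g/\ell\le\tau$. By (8),

$$g(s_0)=f(s_0)-f(q)\le\frac{\ell(s_0)\theta}{1-\xi^4}$$

which gives the bound on $\tau(s_0)$. Next, $g'+\varepsilon g\le f'\le\nu/(s-\mu)$. The function $G=2\nu\ell/s$ satisfies $G(s_0)\ge g(s_0)$ and

$$G'+\varepsilon G=\frac{2\nu}s\left(1-\frac\ell s\right)\ge\frac\nu{s-\mu}.$$

Hence $g\le G$, and so $s\tau\le3\nu$.

*Item 2):* For $z\ge0$, we have $\ln^2(1+z)\le z^2/(1+z)$. Therefore $\mathrm{tr}\,\mathbf X^2\le\varepsilon^2g_2\le\gamma\varepsilon g=\gamma\,\mathrm{tr}\,\mathbf X$.

*Item 3):* We have $\mathrm{tr}\{\varepsilon\mathbf Z-\mathbf X\}=\varepsilon(g_1+g_2-g)\le\varepsilon g_2$. Integrating (20) gives

$$\int_{s_0}^\infty\varepsilon g_2\,ds\le G(s_0)+\int_{s_0}^\infty\frac{G(s)}s\,ds=3G(s_0)\le6\xi^3\nu.$$

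*Item 4):* Let $t=(1+\xi^2)s$. Since $\varepsilon(u)\ge(1-\xi^3)/(\xi^3u)$, we have $\int_s^t\varepsilon\ge1/(2\xi)$. Thus $\pi(u,t)\le e^{-1/(2\xi)}\le2\xi$ for $u\le s$. By (18),

$$\mathbf N(t)=\mathbf M_q+\int_q^t(1-\pi(u,t))\mathbf M'(u)\,du\succeq(1-2\xi)\mathbf M(s).\qquad ■$$

## Appendix C: Proof of Lemma 4

*Proof:* Let $J$ index the remaining sensors of group $r$, and let $\mathbf M$ be the current information matrix. By symmetry, these sensors have equal leverage. For $t\le r$, put

$$L_t=\mathbf z_{t,j}^T\mathbf D_{r-1}^{-1}\mathbf z_{t,j}=\frac{\alpha_t^2}{a(r-1)}+\frac{3\beta_t^2}{4b(r-1)}.$$

Then $L_r=O(1/r)$. Writing the increments of $a$ and $b$ as integrals gives

$$L_t-L_r=\frac14\int_0^1\!\!\int_{t-1+v}^{r-1+v}\psi(s)\,ds\,dv,\qquad \psi(s)=\frac3{4\sqrt s}\left[\frac1{s\,b(r-1)}-\frac1{a(r-1)}\right].$$

For large $r$, the function $\psi$ is positive and decreasing on $(0,r]$. It satisfies $\psi(r)\sim\frac34r^{-5/2}$ and $\psi(3r/4)\ge cr^{-2}$. Consequently,

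$$L_t-L_r\ge c(r-t)r^{-5/2}\quad(t<r),\qquad L_t\ge(1+c)L_r\quad(t\le r/2). \tag{21}$$

Since $\mathbf D_{r-1}\preceq\mathbf M\preceq(1+O(1/r))\mathbf D_{r-1}$, the second inequality settles the groups $t\le r/2$.

Let $r/2<t\le r$. By the Woodbury formula, the leverage of $\mathbf z_{t,j}$ is $L_t-\mathbf k_{t,j}^T\mathbf C\mathbf k_{t,j}$. Here $\mathbf k_{t,j}=(\kappa_t+\chi_t\delta_{ij})_{i\in J}$, with

$$\chi_t=\frac{\beta_t\beta_r}{b(r-1)},\qquad \kappa_t=\frac{\alpha_t\alpha_r}{a(r-1)}-\frac{\chi_t}4,\qquad \mathbf C=\big((1+\chi_r)\mathbf I+\kappa_r\mathbf 1\mathbf 1^T\big)^{-1}.$$

The ratio of the two terms in $\kappa_t$ is $(3+o(1))\sqrt{t/r}$, so $\kappa_t>0$ for large $r$. Also, $\mathbf 0\prec\mathbf C\preceq\mathbf I$, and $\mathbf 1$ is an eigenvector of $\mathbf C$. Hence the subtracted term is larger for $j\in J$ than for $j\notin J$, and it suffices to consider $j\in J$.

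For such $j$, we have $\|\mathbf k_{t,j}\|=O(1/r)$ and $\|\mathbf k_{t,j}-\mathbf k_{r,j}\|=O((r-t)/r^2)$. The subtracted terms for $t$ and $r$ therefore differ by $O((r-t)r^{-3})$. For large $r$ and $t<r$, this is smaller than the first gap in (21). ■

## Appendix D: Proof of Lemma 5

*Proof:* Let $k<m$. Suppose that the pairs before $k$ have been removed, that a sensor $\mathbf z_*$ of pair $k$ remains, and that all later pairs and $(0,\sqrt m)$ are intact. We show that removing $\mathbf z_*$ is strictly better than removing any sensor outside pair $k$.

Let $\mathbf M=(M_{ij})$ be the current information matrix, and let $\varphi$ be the SSE after removing $\mathbf z_*$. In two dimensions, the SSE after removing $\mathbf z$ is

$$\frac{\mathrm{tr}\,\mathbf M-\|\mathbf z\|^2}{\det\mathbf M-\mathbf z^T\mathrm{adj}(\mathbf M)\mathbf z}.$$

It therefore suffices to show that $\Psi(\mathbf z)>\Psi(\mathbf z_*)$, where

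$$\Psi(\mathbf z)=(\varphi M_{22}-1)z_1^2+(\varphi M_{11}-1)z_2^2-2\varphi M_{12}z_1z_2.$$

Every competing sensor has $z_1^2<\alpha_k^2$, $z_2^2>\beta_k^2$, and $|z_1z_2|\le\alpha_k\beta_k$. Also, $M_{12}$ equals either $0$ or $z_{*1}z_{*2}$. Hence the cross term of $\Psi$ is smallest at $\mathbf z_*$.

Let $\Lambda$ be the contribution of the later pairs to $M_{11}$. For large $m$, (16) gives

$$\Lambda\ge\frac{500m^3}{(k+1)^2},\qquad M_{11}\le2\Lambda,\qquad M_{22}\le9m. \tag{22}$$

Put $D=\det(\mathbf M-\mathbf z_*\mathbf z_*^T)>0$. If both sensors of pair $k$ are present, then

$$D(\varphi M_{11}-1)=M_{11}(M_{11}-\alpha_k^2)+M_{22}\alpha_k^2,$$

$$D(\varphi M_{22}-1)=M_{22}(M_{22}-\beta_k^2)+M_{11}\beta_k^2.$$

If only $\mathbf z_*$ is present, the same identities hold with $\alpha_k^2\beta_k^2$ subtracted from each right-hand side. In both cases, the first quantity is at least $\Lambda^2$, and the second is at most $M_{22}^2+4\Lambda$. Thus

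$$\frac{D}{\Lambda^2}\big(\Psi(\mathbf z)-\Psi(\mathbf z_*)\big)\ge(z_2^2-\beta_k^2)-\frac{M_{22}^2+4\Lambda}{\Lambda^2}(\alpha_k^2-z_1^2). \tag{23}$$

By (22) and $k\ge m^{2/3}$, for large $m$ we have

$$\frac{M_{22}^2+4\Lambda}{\Lambda^2}\le\frac{k^4}{1500m^4}\left[\frac{243}{500}\Big(1+\frac1k\Big)^4+\frac{12m(k+1)^2}{k^4}\right]<\frac{k^4}{1500m^4}.$$

Finally, every competing sensor satisfies

$$\alpha_k^2-z_1^2\le\frac{1500m^4}{k^4}(z_2^2-\beta_k^2).$$

For a later pair, this is the mean value theorem applied to (16). For $(0,\sqrt m)$, it follows from $m-\beta_k^2\ge1$. Hence the right-hand side of (23) is positive. ■
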